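# The Error Floor of FedREP: Tight Bounds for Euclidean Aggregators under Consensus Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

FedREP combines robust aggregation, secure aggregation and error feedback by making all clients transmit the same coordinates. Its convergence bound contains an error floor that grows with the compression ratio. We determine how much of this growth is necessary.

Suppose that a fraction $\delta$ of the clients is Byzantine, each client nominates its top $1/H$ fraction of the coordinates, and the gradient heterogeneity is $B^2$. We consider exact gradients, constant step sizes, unobfuscated nominations, an integer $1/\delta\ge 8$, and the worst case over the dimension. Let $\chi=\delta\sqrt H$. Among memoryless aggregators that commute with isometries and ignore the order of the clients, such as the geometric median and Krum, the best possible floor is
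$$\Theta\big((\chi+\chi^4)B^2\big).$$
In contrast, the coordinate-wise trimmed mean attains $\Theta(\delta B^2)$, the optimal floor without compression. Putting nearest neighbor mixing before the trimmed mean destroys this guarantee: the floor becomes $\Omega(\chi^2B^2)$ for $\chi\ge1$. Without consensus on the coordinates, every aggregator in the first class has an infinite floor once $\delta\sqrt{H-1}\ge2$, for any $B>0$.

## 1 Introduction

Federated learning (FL) systems are often required to tolerate faulty clients, to send few bits and to hide individual updates. FedREP (Yang et al., 2023) addresses these requirements with *consensus sparsification* (ConSpar). Each client nominates some coordinates, all clients transmit on the union of the nominations, and the remainder is stored for later rounds. A common support cannot increase the distance between two clients' vectors, which suggests that any good robust aggregator can be used. We show that, over many rounds, the choice of aggregator changes the order of the final error.

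**Error floors.** Without compression, the optimal limiting value of the squared gradient norm is $\Theta(\delta B^2)$. The lower bound is due to Karimireddy et al. (2022). Allouah et al. (2023) attain it with the trimmed mean, and with nearest neighbor mixing (NNM) followed by a standard aggregator. Ruan et al. (2026) give tight bounds for robust SGD in terms of the aggregator's robustness coefficient. None of these lower bounds involves compression.

**Robustness with compression.** Ghosh et al. (2021) and Yang et al. (2023) analyze classical error feedback (Stich et al., 2018) and obtain floors that depend on the compression. For gradients of norm at most $D$ and noise variance $\sigma^2$, Theorem 3 of Yang et al. has the floor
$$2BD+4D\sqrt{2c\delta(4H^2+1)(D^2+\sigma^2)},$$
where $c$ is a constant of the aggregator. This exceeds the trivial bound $D^2$ once $c\delta H^2>1/128$, even for identical clients.

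Later methods have floors independent of the compression (Rammal et al., 2024; Gupta et al., 2026; Dong, 2026). They keep a state for each client on the server. The FedREP server has no such state, because it sees only averages over freshly drawn buffers. To our knowledge, no compression-dependent lower bound on the floor was known for this design.

**Geometry of aggregators.** El Mhamdi et al. (2018) showed that an attacker can hide a large change of one coordinate inside the high-dimensional spread of the good updates. Our attacks use that idea, together with the inner-product manipulation of Xie et al. (2020). Coordinate-wise and ball-based guarantees for a single aggregation are compared by Cambus et al. (2026). Without compression, both geometries allow the optimal floor. We prove that error feedback separates them.

**Table 1.** Error floors in the setting of Definition 1, with the best constant step size, an integer $1/\delta\ge8$ and $\chi=\delta\sqrt H$.

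| Support | Aggregator | Floor |
|---|---|---|
| All coordinates (known) | Best possible | $\Theta(\delta B^2)$ |
| ConSpar | Trimmed mean | $\Theta(\delta B^2)$ |
| ConSpar | Best Euclidean (Definition 2) | $\Theta((\chi+\chi^4)B^2)$ |
| ConSpar | NNM, then trimmed mean | $\Omega(\chi^2B^2)$ if $\chi\ge1$ |
| Each client's own top coordinates | Any Euclidean | $\infty$ if $\delta\sqrt{H-1}\ge2$ |

In the setting of Table 1, our contributions are the following.

- We prove a lower bound for every Euclidean aggregator, and we match it up to an absolute constant for all $H$.
- We give a new convergence analysis of FedREP that needs no bound on the gradients. It shows that the trimmed mean has the optimal floor.
- We show that the usual robustness coefficient does not determine the floor. The trimmed mean has an order-optimal coefficient both with and without NNM, yet the ratio of the two floors is unbounded.
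- We quantify what consensus gives a Euclidean aggregator: it replaces a breakdown at $\delta$ of order at most $H^{-1/2}$ by a finite floor.

## 2 Preliminary

There are $m$ clients, of which $f\ge1$ are Byzantine, and $\delta=f/m$. The set of good clients is $\mathcal G$. For vectors $(y_i)_{i\in\mathcal G}$, we write $\bar y$ for their mean and $\operatorname{sd}(y)$ for the vector of coordinate-wise standard deviations. Thus $\|\operatorname{sd}(y)\|^2=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|y_i-\bar y\|^2$. The objective is $F=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}F_i$ on $\mathbb R^d$.

**Assumption 1 (Smoothness).** $F$ is $L$-smooth and $F\ge F^*$.

**Assumption 2 (Heterogeneity).** For all $w$, $\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|\nabla F_i(w)-\nabla F(w)\|^2\le B^2$.

**FedREP.** A good client has a memory $u_i^t$, with $u_i^0=0$, and a local direction $v_i^t$. It forms $g_i^t=u_i^t+\eta v_i^t$ and nominates the $k$ coordinates of largest absolute value, with ties going to the smaller index. The server announces the union $\mathcal I^t$ of all nominations. The message $\tilde g_i^t$ equals $g_i^t$ on $\mathcal I^t$ and is zero elsewhere. Then
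$$u_i^{t+1}=g_i^t-\tilde g_i^t,\qquad w^{t+1}=w^t-\mathbf{Agg}(\tilde g_1^t,\dots,\tilde g_m^t).$$

Put $H=d/k$. In the notation of Yang et al., $k=K/m$ and the obfuscation parameter is $\alpha=0$, the value they use when comparing with baselines. Whatever the other clients nominate,
$$\|u_i^{t+1}\|^2\le(1-1/H)\|g_i^t\|^2. \tag{1}$$

As in their analysis, $\mathbf{Agg}$ stands for the whole server computation, including any averaging in random buffers. It is *memoryless*: it acts on the current messages, viewed in $\mathbb R^{\mathcal I^t}$, with fresh randomness. We assume that its output has a finite mean, denoted by $A(y_1,\dots,y_m)$.

**Byzantine attack.** Byzantine clients know the good clients' vectors. They may nominate any $k$ coordinates and send any values on $\mathcal I^t$.

**Definition 1 (Error floor).** Fix $m$, $f$, an integer $H\ge1$ and $L,B>0$, and let $v_i^t=\nabla F_i(w^t)$. The floor $\Delta(\mathbf{Agg},\eta)$ is the supremum of
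$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2$$
over all $k$ (with $d=Hk$), all losses satisfying Assumptions 1 and 2, and all attacks.

## 3 Methodology

This section gives the intuition for the bounds and introduces the two properties of aggregators on which they depend. All proofs are in Appendix A.

### 3.1 Motivation

Suppose that the heterogeneity is spread over many coordinates. Each of them waits about $H$ rounds, so the transmitted vectors have spread about $\sqrt H B$. An aggregator that sees only distances lets the attacker use this spread in a different coordinate, even one on which all good clients agree. If that coordinate is sent in every round, the errors add up to a drift of $\delta\sqrt HB=\chi B$ per round.

When $\chi>1$, the effect reinforces itself. A gradient of norm $G>B$ occupies the nominations and lengthens the wait of the heterogeneous coordinates to $HG/B$. The spread grows to $\sqrt{HGB}$. The balance $G=\delta\sqrt{HGB}$ gives $G^2=\chi^4B^2$.

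### 3.2 Euclidean Aggregators

**Definition 2.** $\mathbf{Agg}$ is *Euclidean* if its mean $A$ is invariant under permutations of the messages and $A(Uy_1,\dots,Uy_m)=UA(y_1,\dots,y_m)$ for every affine isometry $U$.

With symmetric tie-breaking, the class contains the geometric median, Krum (Blanchard et al., 2017) and minimum diameter averaging. It is closed under prior averaging in random buffers of any size, and under prior NNM. We assume neither continuity nor scale equivariance. Centered clipping started from the previous aggregate has memory and is not covered.

**Lemma 1.** *Let $\mathbf{Agg}$ be Euclidean. Suppose that each vertex of a regular simplex with centroid $y$ is sent by exactly $f$ clients.*

1. *If there are no other messages, then $A=y$.*
2. *If all other messages equal one point $b$ that is equidistant from the vertices, then $A\in b+\mathbb R(y-b)$.*

### 3.3 Split Robustness

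For the upper bound, we separate the error that stays in its own coordinate from the error that can move between coordinates.

**Definition 3.** $\mathbf{Agg}$ is *$(\kappa,\lambda)$-split robust* if, for all inputs, all sets $\mathcal G$ of size $m-f$ and all outcomes of its randomness, $\mathbf{Agg}(y)-\bar y=e'+e''$ with
$$|e'_j|\le\sqrt\kappa\,\operatorname{sd}(y)_j\ \text{ for all }j,\qquad \|e''\|\le\sqrt\lambda\,\|\operatorname{sd}(y)\|.$$

The $(f,\lambda)$-robustness of Allouah et al. (2023) is the case $\kappa=0$.

Let $\mathrm{MDA}_q$ average a uniformly chosen set of $m-q$ messages of smallest diameter. This is minimum diameter averaging (Rousseeuw, 1985; El Mhamdi et al., 2018), normally used with $q=f$. We discard about $f\sqrt H$ additional messages, up to a quarter of all messages.

**Proposition 1.** *Let $\delta\le1/3$ and $\theta=\min\{\chi,1/4\}$.*

1. *The coordinate-wise trimmed mean is $(O(\delta),0)$-split robust.*
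2. *For $q=f+\lfloor\theta m\rfloor$, $\mathrm{MDA}_q$ is Euclidean and $(12(\delta+\theta),\,24\delta^2/\theta)$-split robust.*
3. *With buffers of size $s$, where $s$ divides $m$ and $s\delta\le1/3$, both statements hold up to absolute constants with $s\delta$ in place of $\delta$ throughout.*

## 4 Convergence

In this section the directions $v_i^t$ may be any random vectors with finite second moments. For a sequence $X^t$, define
$$[X]=\Big(\frac1T\sum_{t<T}\mathbb E\|X^t\|^2\Big)^{1/2}.$$
For a sequence indexed by good clients, we also average over $\mathcal G$ inside the root. Put
$$G=[\nabla F(w)],\quad \varepsilon=[\bar v-\nabla F(w)],\quad \rho=[\operatorname{sd}(v)],\quad V=G+\varepsilon+\rho.$$

**Lemma 2.** *Let $u^+$ denote the sequence $u^{t+1}$. Then $[u]\le[u^+]\le[g]\le2H\eta V$, and*
$$[\tilde g]^2+\tfrac1T\mathbb E\|\bar u^T\|^2\le4H\eta^2V^2,\qquad [\operatorname{sd}(\tilde g)]^2\le4H\eta^2\rho V.$$

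The factor $\rho$ in the last bound is what the common support provides.

**Theorem 1.** *Suppose that Assumption 1 holds and $\mathbf{Agg}$ is $(\kappa,\lambda)$-split robust. Put $C=1+\sqrt\kappa+\sqrt\lambda$ and $\zeta=96C^2LH^{3/2}\eta$. If $\zeta\le1$, then under any attack*
$$G^2\le\frac{4(F(w^0)-F^*)}{\eta T}+26\varepsilon^2+\big(\zeta+16\kappa+64\lambda H+256\lambda^2H^2\big)\rho^2.$$

The proof uses (1) only in expectation. By Proposition 2 of Yang et al., the theorem therefore also holds with obfuscated nominations.

For exact gradients under Assumption 2, we have $\varepsilon=0$ and $\rho\le B$. Choose $\eta$ so that $\zeta\le\delta$. For $\delta\le1/3$, Proposition 1 then gives
$$\Delta(\text{trimmed mean},\eta)=O(\delta B^2),\qquad \Delta(\mathrm{MDA}_q,\eta)=O\big((\chi+\chi^4)B^2\big). \tag{2}$$
The second bound uses $\kappa\le24\chi$ and $\lambda H=24\max\{\chi,4\chi^2\}$. The first is optimal, since every algorithm has worst-case error $\Omega(\delta B^2)$ under Assumptions 1 and 2 (Karimireddy et al., 2022, Theorem III).

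With momentum, gradient noise does not add to this bound.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $\mathbf{Agg}$ is $(\kappa,\lambda)$-split robust. Let $\hat\nabla_i^t$ be conditionally unbiased gradients with variance at most $\sigma^2$. Take $v_i^0=\hat\nabla_i^0$ and $v_i^t=(1-\omega)v_i^{t-1}+\omega\hat\nabla_i^t$, with $\omega=T^{-1/3}$ and $\eta=T^{-1/2}$. Then*
$$\limsup_{T\to\infty}G^2\le(16\kappa+64\lambda H+256\lambda^2H^2)B^2.$$

In particular, the floor vanishes in the i.i.d. case $B=0$, even under attack.

## 5 Lower Bounds

Throughout this section, $m/f$ is an integer that is at least $8$, and $\eta>0$ is arbitrary. The first lemma reduces the problem to constant gradients.

**Lemma 3.** *Run the method with constant directions $v_i^t=a_i$, where $\|\operatorname{sd}((a_i)_i)\|\le B$, and let $a$ be their mean. Consider an attack under which the supports and messages are deterministic and take finitely many values. Let $A^t$ be the mean of the aggregate in round $t$. If*
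$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\langle a,A^t\rangle<0,$$
*then $\Delta(\mathbf{Agg},\eta)\ge\|a\|^2$. This bound is witnessed by convex losses with bounded gradients.*

**Theorem 2.** *Every Euclidean aggregator satisfies the following bounds.*

- *(a) $\Delta(\mathbf{Agg},\eta)\ge10^{-4}\min\{\chi,1/8\}\,B^2$.*
- *(b) If $\chi\ge1$, then $\Delta(\mathbf{Agg},\eta)\ge\chi^2B^2/4$.*
- *(c) If $\chi\ge10$, then $\Delta(\mathbf{Agg},\eta)\ge\chi^4B^2/250$.*

In the instances for (a) and (b), all $m$ clients nominate the same set in every round. These two bounds therefore hold for every support rule that accepts a unanimous nomination, including voting and the rotating leader of Chen et al. (2020). Only (c) uses false nominations.

The instances for (b) and (c) satisfy $\|\nabla F_i-\nabla F\|\le B$ for each good client, which is the stronger heterogeneity assumption of Yang et al. The instance for (a) uses the averaged form in Assumption 2.

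Combining (a), (c) and (2) gives the main result.

**Corollary 2.** *For all integers $m/f\ge8$ and $H\ge1$, with absolute implied constants,*
$$\inf_{\mathbf{Agg}\ \mathrm{Euclidean}}\ \inf_{\eta>0}\ \Delta(\mathbf{Agg},\eta)=\Theta\Big(\big(\delta\sqrt H+\delta^4H^2\big)B^2\Big).$$

At $H=1$ this is the known floor $\Theta(\delta B^2)$. By Proposition 1(3), the order is unchanged if buffers of a constant size $s\le1/(3\delta)$ are required.

NNM replaces each message by the mean of its $m-f$ nearest messages, itself included. The next result shows that this one distance-based step is enough to lose the guarantee of the trimmed mean.

**Theorem 3.** *Let $\mathbf{Agg}$ be NNM, without buffers, followed by any memoryless rule whose output lies in the coordinate-wise bounding box of its inputs. If $\chi\ge1$, then $\Delta(\mathbf{Agg},\eta)\ge\chi^2B^2/4$.*

Finally, consider error feedback without consensus. Each client sends its own top $k$ coordinates, and $\mathbf{Agg}$ acts on $\mathbb R^d$.

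**Theorem 4.** *Without consensus, if $\delta\sqrt{H-1}\ge2$, then $\Delta(\mathbf{Agg},\eta)=\infty$ for every Euclidean aggregator and every $B>0$.*

## 6 Conclusion

A common support does not increase dissimilarity within one round, but error feedback accumulates it across rounds. In the setting of Definition 1, with an integer $1/\delta\ge8$, the best Euclidean aggregator has floor $\Theta((\chi+\chi^4)B^2)$, while the trimmed mean keeps the uncompressed optimum. The lower bounds are worst-case statements in large dimension, and their constants are not optimized. We have not proved lower bounds for obfuscated nominations or for servers with memory. We also do not know whether the $\chi^4$ term requires false nominations.

## Appendix A. Proof Details

### A.1 Proof of Lemma 1

In case 1, put $b=y$. Translate so that $b=0$. The vertices then have equal norms and equal pairwise inner products, so every permutation of them extends to an orthogonal map. These maps preserve the multiset of messages and hence fix $A$.

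Reflection in the span of the vertices also fixes $A$, so $A$ is a linear combination of the vertices. Averaging this combination over all permutations shows that $A$ is a multiple of the centroid. In case 1, the centroid is $0$. ∎

### A.2 Proof of Proposition 1

**Part 1.** Allouah et al. (2023, Proposition 2) prove that the trimmed mean has squared error at most $\kappa\|\operatorname{sd}(y)\|^2$, with $\kappa=O\big(\frac f{m-2f}(1+\frac f{m-2f})\big)$. Apply this in dimension one to each coordinate.

**Part 2.** For a nonempty $S'\subseteq\mathcal G$ with mean $\bar y_{S'}$, the Cauchy–Schwarz inequality applied to the centered indicator of $S'$ gives
$$|(\bar y_{S'}-\bar y)_j|\le\sqrt{|\mathcal G\setminus S'|/|S'|}\ \operatorname{sd}(y)_j. \tag{3}$$

Let $S$ be the selected set and $S'=S\cap\mathcal G$. Then $|S'|\ge m-q-f\ge m/12$ and $|\mathcal G\setminus S'|\le q\le(\delta+\theta)m$. By (3), $e'=\bar y_{S'}-\bar y$ satisfies the required bound.

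Since $q-f+1>\theta m$, Markov's inequality places the $m-q$ good messages closest to $\bar y$ within distance $\|\operatorname{sd}(y)\|/\sqrt\theta$ of $\bar y$. The diameter of $S$ is at most twice this distance. Using $m-q\ge5m/12$, the vector $e''=\bar y_S-\bar y_{S'}$ satisfies
$$\|e''\|\le\frac f{m-q}\cdot\frac{2\|\operatorname{sd}(y)\|}{\sqrt\theta}\le\frac{24\delta}{5\sqrt\theta}\|\operatorname{sd}(y)\|,$$
and $(24/5)^2<24$. The rule is Euclidean because the selection uses only distances.

**Part 3.** Choose $m/s-f$ buffers that contain only good clients. They cover $m-sf\ge2m/3$ clients. By (3), their mean differs from $\bar y$ by at most $\sqrt{3s\delta/2}\,\operatorname{sd}(y)_j$ in coordinate $j$. By Jensen's inequality, the variance of their averages in that coordinate is at most $\frac32\operatorname{sd}(y)_j^2$. Apply parts 1 and 2 to the $m/s$ buffer averages. ∎

### A.3 Proof of Lemma 2

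We have $[v]\le V$, and $u^0=0$ gives $[u]\le[u^+]$. By (1), $[u^+]\le(1-\frac1{2H})[g]$. Since $[g]\le[u]+\eta V$, it follows that $[g]\le2H\eta V$.

The vectors $\tilde g_i^t$ and $u_i^{t+1}$ have disjoint supports. Hence
$$\|\tilde g_i^t\|^2+\|u_i^{t+1}\|^2-\|u_i^t\|^2=\eta\langle v_i^t,\,g_i^t+u_i^t\rangle. \tag{4}$$
Average over $t$ and $i$ and take expectations. The memory terms telescope, and the right side is at most $\eta V([g]+[u])\le4H\eta^2V^2$. This proves the first displayed bound.

All clients use the same support, so (4) remains true when each vector is centered by its mean over $\mathcal G$. The averaged right side is then at most $\eta\rho([g]+[u])\le4H\eta^2\rho V$. ∎

### A.4 Proof of Theorem 1

Write $\nabla^t=\nabla F(w^t)$ and $\Gamma^t=w^{t+1}-w^t$. Let $|\nabla^t|$ denote the coordinate-wise absolute value. Split robustness and Lemma 2 give
$$[\Gamma]\le C[\tilde g]\le2C\sqrt H\eta V. \tag{5}$$
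Each coordinate is sent by all good clients or by none. Therefore, coordinate by coordinate,
$$\operatorname{sd}(\tilde g^t)+\operatorname{sd}(u^{t+1})=\operatorname{sd}(g^t)\le\operatorname{sd}(u^t)+\eta\operatorname{sd}(v^t). \tag{6}$$

Define the potential
$$\Phi^t=F(w^t)-\langle\nabla^t,\bar u^t\rangle+\sqrt\kappa\,\langle|\nabla^t|,\operatorname{sd}(u^t)\rangle.$$
The first two terms linearize the virtual iterate of Stich et al. (2018). The third charges the coordinate-wise error at the time when dissimilarity enters the memory.

The mean good message is $\eta\bar v^t+\bar u^t-\bar u^{t+1}$. By smoothness and split robustness,
$$\begin{aligned}F(w^{t+1})\le{}&F(w^t)-\langle\nabla^t,\eta\bar v^t+\bar u^t-\bar u^{t+1}\rangle+\sqrt\kappa\langle|\nabla^t|,\operatorname{sd}(\tilde g^t)\rangle\\&+\sqrt\lambda\|\nabla^t\|\|\operatorname{sd}(\tilde g^t)\|+\tfrac L2\|\Gamma^t\|^2.\end{aligned}$$
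Using (6) and $\|\nabla^{t+1}-\nabla^t\|\le L\|\Gamma^t\|$, we obtain
$$\begin{aligned}\Phi^{t+1}\le{}&\Phi^t-\eta\langle\nabla^t,\bar v^t\rangle+\|\nabla^t\|\big(\eta\sqrt\kappa\|\operatorname{sd}(v^t)\|+\sqrt\lambda\|\operatorname{sd}(\tilde g^t)\|\big)\\&+L\|\Gamma^t\|\big(\tfrac12\|\Gamma^t\|+\|\bar u^{t+1}\|+\sqrt\kappa\|\operatorname{sd}(u^{t+1})\|\big).\end{aligned}$$

By (5) and Lemma 2, the expected time average of the last line is at most $6C^2LH^{3/2}\eta^2V^2$. We also have $\Phi^0=F(w^0)$ and, by smoothness,
$$\Phi^T\ge F(w^T-\bar u^T)-\tfrac L2\|\bar u^T\|^2.$$
Lemma 2 thus gives $\mathbb E\Phi^T\ge F^*-2TLH\eta^2V^2$.

Put $E_0=(F(w^0)-F^*)/(\eta T)$. Sum over $t$, take expectations and divide by $\eta T$. The Cauchy–Schwarz inequality and Lemma 2 yield
$$G^2\le E_0+G\big(\varepsilon+\sqrt\kappa\rho+2\sqrt{\lambda H\rho V}\big)+\tfrac\zeta{12}V^2.$$

Next,
$$2\sqrt{\lambda H\rho V}\le2\sqrt{\lambda H}\rho+4\lambda H\rho+(G+\varepsilon)/4.$$
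Put $Z=\frac54\varepsilon+(\sqrt\kappa+2\sqrt{\lambda H}+4\lambda H)\rho$. Use $GZ\le G^2/4+Z^2$, $V^2\le3(G^2+\varepsilon^2+\rho^2)$ and $\zeta\le1$ to get
$$G^2\le4E_0+4Z^2+\varepsilon^2+\zeta\rho^2.$$
Finally, $4Z^2\le25\varepsilon^2+(16\kappa+64\lambda H+256\lambda^2H^2)\rho^2$. ∎

### A.5 Proof of Corollary 1

The direction $v_i^t$ is a convex combination of past stochastic gradients. Its squared weights sum to at most $(1-\omega)^{2t}+\omega$. Martingale differences are orthogonal, so its noise part has $[\cdot]$-norm at most $\sigma_T=\sigma\sqrt{\omega+1/(\omega T)}=o(1)$. Assumption 2 then gives $\rho\le B+\sigma_T$.

The remaining part $b^t$ of $\bar v^t-\nabla^t$ satisfies $b^0=0$ and $b^t=(1-\omega)(b^{t-1}+\nabla^{t-1}-\nabla^t)$. By (5), $[b]\le L[\Gamma]/\omega=o(1)V$. Hence $\varepsilon=o(1)(1+G)$. Substitute into Theorem 1, absorb the term $o(1)G^2$, and use $\zeta\to0$ and $\eta T\to\infty$. ∎

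### A.6 Proof of Lemma 3

The deviations of the aggregates from their means are independent and centered, and they have finitely many possible distributions. Apply the strong law of large numbers to each distribution. The hypothesis then gives $\langle a,w^t\rangle\to+\infty$ almost surely. So for every $\pi<1$ there is a $z_0$ such that, with probability at least $\pi$, $\langle a,w^t\rangle\ge z_0$ for all $t$.

Let $\phi'$ equal $1$ on $[z_0,\infty)$, equal $0$ on $(-\infty,z_0-\|a\|^2/L]$, and be linear in between. Put
$$F_i(w)=\phi(\langle a,w\rangle)+\langle a_i-a,w\rangle.$$
These losses are convex and have bounded gradients. Their mean is $\phi(\langle a,w\rangle)$, and Assumptions 1 and 2 hold.

On the event above, the run on these losses coincides with the run on constant directions, and $\nabla F(w^t)=a$ for all $t$. Hence $\Delta\ge\pi\|a\|^2$. Let $\pi\to1$. ∎

We record two facts for the applications. With constant directions, (1) gives $\|g_i^t\|\le2H\eta\|a_i\|$, and each entry of $g_i^t$ is an integer multiple of the corresponding entry of $\eta a_i$. So the good messages take finitely many values, as do the Byzantine messages constructed from them below. Since the memory is bounded, we also have
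$$\frac1T\sum_{t<T}\tilde g_i^t\to\eta a_i. \tag{7}$$

### A.7 Proof of Theorem 2

Put $M=m/f$ and split the good clients into $M-1$ groups of $f$ identical clients. Each instance has a *target* coordinate, with unit vector $e_*$, on which every good gradient equals $\tau>0$.

**Layout for (a) and (b).** Put $\ell=k-1$. Besides the target, take $H$ consecutive blocks of $\ell$ coordinates, numbered from $0$. All other coordinates have zero gradient. Each good client has the same gradient pattern on every block, and the entries of its pattern have a common absolute value in $(0,\beta]$.

Suppose that $\tau>H\beta$ and that the Byzantine clients copy the good nominations. By induction, in round $t$ everyone nominates the target and block $t\bmod H$. Indeed, this block is the first among those that have waited longest, and it has accumulated $\min\{t+1,H\}$ gradients. Write $\psi_t=\eta\beta\min\{t+1,H\}$.

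**Part (a).**

*Step 1: the gradients.* Let $n$ be the largest power of two with $n\le\min\{4\sqrt H,M/2\}$, and put $p=n/(M-1)$. Then
$$n\ge4,\qquad \min\{2\chi,1/4\}\le p\le4/7.$$

Fix $Q\subset\mathbb F_n$ with $|Q|=n/4$. Let $\ell$ be a multiple of $n(n-1)$. Label the coordinates of a block evenly by the pairs $(b,c)\in(\mathbb F_n\setminus\{0\})\times\mathbb F_n$. For $r\in\mathbb F_n$, let $z_r\in\{\pm1\}^\ell$ equal $-1$ exactly where $rb+c\in Q$.

The mean of the $z_r$ is $\frac12\mathbf 1$. The vectors $\xi_r=z_r-\frac12\mathbf 1$ are orthogonal to $\mathbf 1$ and have squared norm $3\ell/4$. For $r\ne r'$, the pair $(rb+c,r'b+c)$ is uniform over pairs of distinct elements. So all the inner products $\langle\xi_r,\xi_{r'}\rangle$ are equal, and since $\sum_r\xi_r=0$ they equal $-3\ell/(4(n-1))$.

Give $n$ groups the block gradients $\beta z_r$. Give the remaining good groups, called *base* groups, the block gradient $-\nu\beta\mathbf 1$, where $\nu=0.49p/(1-p)$. The mean block gradient is $\mu\beta\mathbf 1$ with $\mu=p/100$, and
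$$49\mu\le\nu\le2/3.$$
Set $H\ell\beta^2=B^2/(2p)$. The heterogeneity is then at most $H\ell\beta^2(p+(1-p)\nu^2)\le B^2$.

*Step 2: the attack.* Subtract the base message from all messages and divide by $\psi_t$. Let $o=\mathbf 1/\sqrt\ell$ on the current block, and put $h=(\frac12+\nu)\sqrt\ell$. Group $r$ is now at $y_r=ho+\xi_r$. Define
$$h'=h-\frac{3\ell}{4(n-1)h},\qquad R=\sqrt{h^2+3\ell/4-h'^2}.$$
Since $n\ge4$ and $h^2\ge\ell/4$, we have $0\le h'\le h$ and $R^2\ge3\ell/4$.

The Byzantine clients send the message corresponding to $y_*=h'o-Re_*$. The $n+1$ vectors $y_r$ and $y_*$ have equal norms, and all their pairwise inner products equal $hh'$. By Lemma 1(2), $A^t$ is the base message plus some multiple of
$$y_*+\sum_ry_r=(nh+h')o-Re_*.$$

*Step 3: the target gradient.* Choose $\tau=\mu\beta\sqrt\ell\,(nh+h')/R$. This makes the mean gradient $a$ orthogonal to the last vector, so the multiple chosen by the aggregator has no effect on $\langle a,A^t\rangle$.

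The ratio $(nh+h')/R$ does not depend on $\ell$, so $\tau>H\beta$ for large $\ell$. Using $n+1\le5\sqrt H$ and $h^2/R^2\le49/27$,
$$\tau^2\le\tfrac{25}{27}\cdot49\mu^2\beta^2\ell H<\mu\nu\beta^2\ell H.$$
For $t\ge H-1$, the base message is $\eta(\tau e_*-H\nu\beta\mathbf 1)$. Hence
$$\langle a,A^t\rangle=\eta(\tau^2-\mu\nu\beta^2\ell H)<0.$$
Lemma 3 gives $\Delta\ge\|a\|^2\ge\mu^2H\ell\beta^2=pB^2/20000$, which proves (a).

**Part (b).** Now put $n=M-1\ge7$. Let $\ell$ be a large power of two, and let $z_1,\dots,z_n$ be distinct rows of a Hadamard matrix of order $\ell$. Their mean $\bar z$ satisfies
$$\|\bar z\|^2=\ell/n,\qquad\|z_r-\bar z\|^2=\ell(1-1/n),\qquad\|z_r-z_{r'}\|^2=2\ell\quad(r\ne r').$$

Group $r$ has block gradient $\beta z_r$, where $H\ell\beta^2=B^2$. Take $\tau=\chi B/2$, which exceeds $H\beta$ for large $\ell$. Then $\|a_i-a\|\le B$ and $\|a\|^2=\tau^2+B^2/n$.

The Byzantine clients send the mean good message minus $\psi_t\sqrt{\ell(1+1/n)}\,e_*$. This completes a regular simplex with $M$ vertices. By Lemma 1(1), $A^t$ is the mean of all messages. For $t\ge H-1$ we have $\psi_t\sqrt\ell=\eta\sqrt HB$, and so
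$$\langle a,A^t\rangle\le\eta\big(\tau^2+B^2/n-\tau\chi B\big)=\eta B^2\big(1/n-\chi^2/4\big)<0.$$
Lemma 3 gives $\Delta\ge\tau^2$, which proves (b).

**Part (c).** Keep $n$, $\ell$ and $z_r$ from (b). Put
$$N=\lfloor(H-1)/2\rfloor,\qquad q=\lfloor\delta^2N/16\rfloor,\qquad k=q\ell,\qquad P=Nq.$$
Since $\chi\ge10$ and $\delta\le1/8$, we have $H\ge6400$ and $N\ge0.49H$. Thus $q\ge3$ and $q\ge\frac34\cdot\frac{0.49}{16}\chi^2$, which gives $8q^2\ge\chi^4/250$.

*Step 1: the gradients.* Define $\beta$ by $Nk\beta^2=B^2$. We use $1+2Nk\le d$ coordinates:

- the target, with $\tau=2qB$;
- $Nk$ *filler* coordinates, on which every good gradient equals $2q\beta$;
- $P$ blocks of $\ell$ coordinates, on each of which group $r$ has gradient $\beta(z_r-\bar z)$.

The other coordinates have zero gradient. Then $\|a_i-a\|\le B$ and $\|a\|^2=8q^2B^2$.

*Step 2: the nominations.* In round $t$, the Byzantine clients nominate the target and block $t\bmod P$. This uses $\ell+1\le k$ places. They fill the remaining places with coordinates nominated by good clients.

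We claim that all good clients nominate the same set, and that this set contains no block coordinate. Suppose that the claim holds before round $t$. At most $k$ fillers were sent in each earlier round. So at least $k$ fillers were not sent in the last $\min\{t,N-1\}$ rounds, and these have value at least $2q\eta\beta\min\{t+1,N\}$.

The entries of $z_r-\bar z$ have absolute value less than $2$. Every block entry therefore has absolute value strictly less than
$$2\eta\beta\min\{t+1,P\}\le2q\eta\beta\min\{t+1,N\}.$$
So no good client nominates a block coordinate. The good vectors agree outside the blocks, and the claim follows.

*Step 3: the values.* Exactly one block is sent in each round, after accumulating $\min\{t+1,P\}$ gradients. The Byzantine clients complete the regular simplex as in (b), with $P$ in place of $H$ in $\psi_t$. Note that $\beta P\sqrt\ell=\sqrt PB$. By Lemma 1(1), for $t\ge P-1$, $A^t$ is the mean good message minus $\eta\delta\sqrt PB\sqrt{1+1/n}\,e_*$.

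We have $\delta\sqrt P=\sqrt{\delta^2Nq}\ge4q$. By (7),
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\langle a,A^t\rangle\le8\eta q^2B^2\big(1-\sqrt{1+1/n}\big)<0.$$
Lemma 3 gives $\Delta\ge8q^2B^2$, which proves (c). ∎

### A.8 Proof of Theorem 3

Use the instance of Theorem 2(b), and let $\bar y$ be the mean good message. The Byzantine clients now send $y_*=\bar y-\psi_t\sqrt\ell\,e_*$. Its squared distance to each good message is $\psi_t^2\ell(2-1/n)$, which is less than the squared distance between two good groups.

Hence every neighborhood used by NNM contains all the Byzantine messages and omits $f$ good ones. Each mixed vector has the form $\bar y+(y_*-y')/n$, where $y'$ is an average of good messages.

Let $t\ge H-1$. Every mixed vector has target entry $\eta(\tau-\sqrt HB/n)$, and its block entries differ from those of $\bar y$ by at most $2\eta H\beta/n$. The output lies in the bounding box, so it has the same two properties. Using $\|\bar z\|_1\le\ell/\sqrt n$ and $\sqrt H/n=\chi(1+1/n)$,
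$$\frac{\langle a,A^t\rangle}{\eta B^2}\le\frac{\chi^2}4+\frac1n-\frac{\chi^2}2\Big(1+\frac1n\Big)+\frac2{n^{3/2}}\le-\frac14+\frac1{2n}+\frac2{n^{3/2}}<0,$$
because $\chi\ge1$ and $n\ge7$. Apply Lemma 3. ∎

### A.9 Proof of Theorem 4

Lemma 3 and (7) do not use a common support. Take $k=1$ and $N=H-1$, and index the non-target coordinates by $\mathbb Z_N$. (For larger $k$, replace each coordinate by a block of $k$ equal entries.)

Fix any $\tau>0$ and put $\gamma=\tau/\sqrt N$. Choose $\theta>0$ with $\theta\tau\le B$ and $(1-\delta)(1+\theta)^2<1$. Choose $\gamma_j\in[\gamma,(1+\theta)\gamma]$ for $j\in\mathbb Z_N$ so that all ratios between distinct members of the list $\tau,(\gamma_j)_j$ are irrational. Group $r\in\{1,\dots,M-1\}$ has gradient $\tau$ on the target and $\gamma_{j+r}$ on coordinate $j$. Then $\|a_i-a\|\le\theta\tau\le B$.

Ties never occur, so the states of the groups are cyclic shifts of one another. The shifts are distinct because $N\ge4M^2$. There are two kinds of rounds.

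1. All good clients send the same multiple of $e_*$. The Byzantine clients copy this message, and we put $R_t=0$.
2. The groups send the same value $R_t>0$ on different non-target coordinates. The Byzantine clients send $-R_te_*$, which completes a regular simplex.

In both cases $A^t$ is the mean of all messages. In the first this follows from the point reflection in the common message, and in the second from Lemma 1(1).

By (7), the time average of $R_t$ tends to $\eta\sum_j\gamma_j\ge\eta\sqrt N\tau$. Therefore
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\langle a,A^t\rangle\le\eta\tau^2\big(1+(1-\delta)(1+\theta)^2-\delta\sqrt N\big)<0.$$
Lemma 3 gives $\Delta\ge\tau^2$, and $\tau$ was arbitrary. ∎

## References

- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
- P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.
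- M. Cambus, D. Melnyk, T. Milentijević and S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.
- C.-Y. Chen et al. ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training. NeurIPS, 2020.
- Y. Dong. Projected penalty-gradient tracking for communication-efficient Byzantine-resilient federated learning. arXiv:2611.22929, 2026.
- E. M. El Mhamdi, R. Guerraoui and S. Rouault. The hidden vulnerability of distributed learning in Byzantium. ICML, 2018.
- A. Ghosh, R. K. Maity, S. Kadhe, A. Mazumdar and K. Ramchandran. Communication-efficient and Byzantine-robust distributed learning with error feedback. IEEE Journal on Selected Areas in Information Theory, 2021.
- D. Gupta, A. Honsell, C. Xu, N. Gupta and G. Neglia. Reconciling communication compression and Byzantine-robustness in distributed learning. AISTATS, 2026.
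- S. P. Karimireddy, L. He and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov and P. Richtárik. Communication compression for Byzantine robust learning: New efficient algorithms and improved rates. AISTATS, 2024.
- P. J. Rousseeuw. Multivariate estimation with high breakdown point. Mathematical Statistics and Applications, 1985.
- B. Ruan, X. Wang and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
- S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- C. Xie, O. Koyejo and I. Gupta. Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation. UAI, 2020.
- Y.-R. Yang, K. Wang and W.-J. Li. FedREP: A Byzantine-robust, communication-efficient and privacy-preserving framework for federated learning. arXiv:2303.05206, 2023.
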